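# Stability of Slow-Fast Dynamics with a Moving Equilibrium: Fractional Critical Rates and a Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the slow input of a slow-fast system may vary before tracking of the moving equilibrium is lost. Tran, Liberzon, and Shim guarantee tracking when the total variation rate $\mu$ of this input is below a constant that does not involve the time scale $\varepsilon$ of the periodic fast input. We show that the true critical rate can be a fractional power of $1/\varepsilon$. For globally Lipschitz systems whose average is dissipative of index $k$ in a common norm, the ultimate tracking error is $O(d\mu^{2k}+\varepsilon\mu^{2k+1})$ when $\mu\ge1$ and $\varepsilon\mu^{2k+1}$ is small. Here $d$ measures the range of the equilibrium. For every $k\ge1$, an example satisfying their assumptions attains both terms and has unbounded solutions once $\varepsilon\mu^{2k+1}$ is large.

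We then prove a gap theorem for switching among finitely many stable affine modes, when the fast input multiplies the state by distinct mode-dependent scalar gains. If the linear part of the average system is exponentially stable under arbitrary switching, the critical rate is at least of order $1/\varepsilon$. Otherwise it is $O(\varepsilon^{-1/3})$, however small the gains are. The exponent $1/3$ is attained.

## I. INTRODUCTION

Consider the system
$$\dot x(t)=f(x(t),u_s(t),u_f(t/\varepsilon)),\tag{1}$$
with state $x\in\mathbb R^n$, a periodic fast input $u_f$, and a slow input $u_s$ that may both flow and jump. Suppose that averaging out $u_f$ leaves a system whose equilibrium $\varphi(u_s)$ is exponentially stable for frozen $u_s$. Tran, Liberzon, and Shim [1] bound the total variation of $u_s$ on intervals of length $t$ by $\mu t+\alpha$. They assume frozen Lyapunov inequalities with constants $c_i$ and require $\mu<c_1c_3/(c_2c_4)$. For small $\varepsilon$, solutions from a given ball then stay in a tube around $\varphi(u_s)$.

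This threshold does not involve $\varepsilon$. It leaves open the range $1\ll\mu\ll1/\varepsilon$, where $u_s$ is still slow compared with $u_f$. One might expect the average system to remain a reliable guide throughout that range. We show that this depends on three things:

- **Dissipation.** A varying input can reduce the decay rate of the average system to order $\mu^{-2k}$, for an integer $k$ determined by the modes.
- **Resonance.** A jump placed at the right phase of $u_f$ amplifies the state by a factor $1+\Theta(\varepsilon)$. This gives a growth rate of order $\varepsilon\mu$.
- **Arbitrary switching.** If the average system has a decay margin under arbitrary switching, resonance is harmless until $\mu$ is of order $1/\varepsilon$.

The total variation condition comes from [2] and extends average dwell time [3]. It was combined with averaging for linear systems in [4] and for nonlinear systems with a common equilibrium in [5]. Ultimate bounds for switched systems with several equilibria are given in [6], and admissible fast periods without a slow input are estimated in [7]. For modes with a common non-strict Lyapunov function, stability and convergence rates under dwell time are studied in [8], [9]. Those two works have no fast input.

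This work gives three results. Theorem 1 proves tracking up to rates of order $\varepsilon^{-1/(2k+1)}$ for globally Lipschitz systems with a dissipative average. Theorem 2 shows that this rate and both terms of the tube are optimal, using systems covered by [1]. Theorem 3 is a lower bound for every finite family of stable affine modes: without a margin under arbitrary switching, an arbitrarily weak fast oscillation limits the rate to $O(\varepsilon^{-1/3})$. To our knowledge, these exponents and this gap are new.

We use several known tools. The short-time estimate in Lemma 1 goes back to [10], and in the linear case the least admissible $k$ is the hypocoercivity index of [11]. The proof of Theorem 3 uses Barabanov's norm [12]. It also borrows the idea, familiar from splitting methods [13], [14], of improving accuracy by symmetrizing or randomizing the order of the flows.

*Notations:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $e_j$ for the coordinate vectors. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon,\mu,\alpha$. The relation $a\asymp b$ means $cb\le a\le Cb$ for all small $\varepsilon$.

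## II. MAIN RESULTS

**Assumption 1 (System (1)).** The set $\Gamma\subset\mathbb R^m$ is compact, and $u_f$ is piecewise continuous and $T$-periodic. For $u\in\Gamma$,
$$f(x,u,v)=g(x-\varphi(u),u)+h(x,u,v),$$
where $g,\varphi,h$ are continuous, $g(0,u)=0$, and $\int_0^Th(x,u,u_f(s))\,ds=0$. There is $L>0$ such that each $g(\cdot,u)$ is $L$-Lipschitz and, for all values $v$ of $u_f$,
$$|h(0,u,v)|\le L,\qquad |h(x,u,v)-h(x',u',v)|\le L|x-x'|+L(1+|x|)|u-u'|.$$

The average system is thus $\dot x=g(x-\varphi(u_s),u_s)$. We set $d:=\max_\Gamma|\varphi|$. The set $\Gamma$ may be convex, as in [1], or finite, which gives a switched system.

**Definition 1 (Critical rate).** A *slow input* is a càdlàg function $u_s:[0,\infty)\to\Gamma$ that has finitely many jumps on bounded intervals and is $C^1$, with integrable derivative, between jumps. Let $\operatorname{var}(s,t]$ be its total variation on $(s,t]$, jumps included. The class $\mathcal U(\mu,\alpha)$ consists of the slow inputs with
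$$\operatorname{var}(s,t]\le\mu(t-s)+\alpha,\qquad 0\le s\le t.$$
The *critical rate* $\mu^\star(\varepsilon)$ is the supremum of those $\mu$ for which all solutions of (1) are bounded, for every $\alpha\geq0$ and every $u_s\in\mathcal U(\mu,\alpha)$.

**Assumption 2 (Dissipative average of index $k$).** There are an integer $k\ge0$, a norm $|\cdot|_*$, and $c_0,\delta_0\in(0,1]$ with the following property. If $\tau\le1$ and a slow input $u$ has $\operatorname{var}(0,\tau]<\delta_0$, then the solutions of $\dot z=g(z,u(t))$ satisfy
$$|z(\tau)|_*\le e^{-c_0\tau^{2k+1}}|z(0)|_*.\tag{2}$$

For finite $\Gamma$, this concerns only the frozen modes and can be checked as follows.

**Lemma 1.** *Let $\Gamma$ be finite and $P=P^\top>0$. Suppose that for each $u\in\Gamma$ there are matrices $A_u,H_u$ such that, for all $z$,*
$$z^\top Pg(z,u)\le-|H_uz|^2,\qquad |g(z,u)-A_uz|\le C|H_uz|,$$
*and $\bigcap_{j=0}^k\ker H_uA_u^j=\{0\}$. Then Assumption 2 holds with $|z|_*^2=z^\top Pz$. In particular, it holds with $k=n-1$ if $g(z,u)=A_uz$, each $A_u$ is Hurwitz, and $A_u^\top P+PA_u\le0$.*

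**Theorem 1 (Tracking).** *Under Assumptions 1 and 2, there are $c,C>0$, independent of $\varphi$, with the following property. Let $\mu\ge1$, $\varepsilon\mu^{2k+1}\le c$, $\alpha\ge0$, and $u_s\in\mathcal U(\mu,\alpha)$. Then every solution of (1) satisfies, for all $t\ge0$,*
$$|x(t)-\varphi(u_s(t))|\le\rho\Big(e^{-\lambda t}|x(0)-\varphi(u_s(0))|+d\mu^{2k}+\varepsilon\mu^{2k+1}\Big),\tag{3}$$
*where $\lambda=c\mu^{-2k}$ and $\rho=C\exp(C\alpha\mu^{-2k-1})$.*

To show that (3) is sharp, fix $k\ge1$ and $n=k+1$. Let $M\in\mathbb R^{k\times k}$ have $M_{11}=-1$, $M_{j,j+1}=1$, $M_{j+1,j}=-1$, and all other entries zero. For $\nu\ge0$ and $\Gamma=[-1,1]$, consider
$$\dot x=A(u_s)x+\nu e_n+u_s\sin(t/\varepsilon)\,(x+e_n),\qquad 
A(u):=\begin{pmatrix}M&ue_k\\-ue_k^\top&0\end{pmatrix}-(1-u^2)I.\tag{4}$$

**Theorem 2 (Sharpness).** *System (4) satisfies Assumptions 1 and 2 with index $k$, and it satisfies the assumptions on the system in [1]. There are $c,C,\mu_0>0$, depending only on $k$, with the following property. Whenever $\mu_0\le\mu\le1/\varepsilon$, there is a periodic $u_s\in\mathcal U(\mu,2)$ with values $\pm1$ for which the solution from $x(0)=0$ satisfies*
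$$\limsup_{t\to\infty}|x(t)-\varphi(u_s(t))|\ge c\big(d\mu^{2k}+\varepsilon\mu^{2k+1}\big).\tag{5}$$
*This solution is unbounded if $\varepsilon\mu^{2k+1}\ge C$. Hence $\mu^\star(\varepsilon)\asymp\varepsilon^{-1/(2k+1)}$, both for $\Gamma=[-1,1]$ and for $\Gamma=\{-1,1\}$.*

In words, the constant threshold of [1] can be raised to order $\varepsilon^{-1/(2k+1)}$ for system (4), and no further. The average of (4) has bounded solutions for every $\mu$, by Theorem 1 with $h=0$. Averaging therefore fails while the ratio $\varepsilon\mu$ of the two time scales still tends to zero.

**Remark 1.** It is noted in [1, Remark 2] that a residual error arises because $\varphi(u_s)$ need not be an equilibrium of (1). Taking $\nu=0$ in (5) shows that the slow input can amplify this $O(\varepsilon)$ error by a factor of order $\mu^{2k+1}$, even when the equilibrium does not move.

Our last result needs no dissipativity. Let $\Gamma$ consist of $N\ge2$ points, labeled $1,\dots,N$, and consider
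$$\dot x=A_{u_s}(x-\varphi_{u_s})+u_f(t/\varepsilon)\,(\gamma_{u_s}x+b_{u_s}).\tag{6}$$
Here $\varphi_i,b_i\in\mathbb R^n$ and $\gamma_i\in\mathbb R$. The signal $u_f$ is scalar, piecewise continuous, $T$-periodic, of zero mean, and not zero almost everywhere. Let $\Phi$ be the transition matrix of $\dot z=A_{u_s}z$, and set
$$\Lambda:=\lim_{t\to\infty}\frac1t\ln\sup_{u_s}\|\Phi(t,0)\|,$$
with the supremum over all switching signals. Thus $\Lambda<0$ means exponential stability under arbitrary switching.

**Theorem 3 (Gap).** *Let the $A_i$ be Hurwitz and the $\gamma_i$ pairwise distinct. For system (6) and small $\varepsilon$, the following hold.*

*(a) If $\Lambda<0$, then $\mu^\star(\varepsilon)\ge c/\varepsilon$. Moreover, $\mu^\star(\varepsilon)\asymp1/\varepsilon$ if $\max_{i,j}|\gamma_i-\gamma_j|$ is large enough.*

*(b) If $\Lambda=0$, then $\mu^\star(\varepsilon)\le C\varepsilon^{-1/3}$.*

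*(c) If $\Lambda>0$, then $\mu^\star(\varepsilon)\asymp1$.*

So no system of this form has a critical rate of order strictly between $\varepsilon^{-1/3}$ and $\varepsilon^{-1}$. A criterion that uses only the average modes and Lipschitz bounds on $h$ cannot certify rates beyond order $\varepsilon^{-1/3}$ unless $\Lambda<0$. Lemma 1 and Theorems 1 and 3 together give the following.

**Corollary 1.** *In case (b), suppose that $A_i^\top P+PA_i\le0$ for some $P>0$ and all $i$. Then*
$$c\,\varepsilon^{-1/(2n-1)}\le\mu^\star(\varepsilon)\le C\varepsilon^{-1/3}.$$
*In particular, $\mu^\star(\varepsilon)\asymp\varepsilon^{-1/3}$ for every such planar system.*

The lower end is attained in every dimension $n\ge2$ by (4) with $\Gamma=\{-1,1\}$.

## III. PROOF OF THEOREM 1

After proving Lemma 1, we remove the fast oscillation by a change of coordinates. We then estimate the new state on intervals of small variation and sum the estimates.

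### A. Proof of Lemma 1

Choose $\delta_0$ below the least distance between points of $\Gamma$, so that $u$ is constant, and drop it from the notation. Taylor's formula gives
$$He^{As}z_0=\sum_{j=0}^k\frac{s^j}{j!}HA^jz_0+O(s^{k+1}|z_0|).$$
All norms on polynomials of degree at most $k$ are equivalent. After rescaling, the $L^2(0,\tau)$ norm of the sum is therefore at least
$$c\tau^{1/2}\max_{j\le k}\tau^j|HA^jz_0|\ge c\tau^{k+1/2}|z_0|.$$
The remainder has norm $O(\tau^{k+3/2}|z_0|)$. Hence $\int_0^\tau|He^{As}z_0|^2ds\ge c\tau^{2k+1}|z_0|^2$ for small $\tau$, and by monotonicity for all $\tau\le1$.

Let $\dot z=g(z)$ and $z(0)=z_0$. Variation of constants and $|g(z)-Az|\le C|Hz|$ give
$$\int_0^\tau|He^{As}z_0|^2ds\le C\int_0^\tau|Hz(s)|^2ds.$$
Since $\frac{d}{dt}|z|_*^2\le-2|Hz|^2$, we obtain (2).

For the last claim, take $H^\top H=-\frac12(A^\top P+PA)$. The pair $(H,A)$ is observable, since otherwise a nonzero solution would conserve $|z|_*$. The Cayley–Hamilton theorem gives $k=n-1$. ∎

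### B. Change of Coordinates

As in [1], set
$$w(x,u,s):=\int_0^sh(x,u,u_f(r))\,dr,\qquad y:=x-\varepsilon w(x,u_s(t),t/\varepsilon).$$
The function $w$ is $T$-periodic in $s$. It obeys the bounds on $h$ in Assumption 1 with $LT$ in place of $L$. For small $\varepsilon$, it follows that
$$y(0)=x(0),\qquad|x-y|\le C\varepsilon(1+|x|),\qquad|x|\le2|y|+C\varepsilon.\tag{7}$$

Let $0\le t-s\le1$. Since $|\dot x|\le C(1+d+|x|)$, Gronwall's inequality and (7) give
$$\sup_{[s,t]}(1+d+|x|)\le C(1+d+|y(s)|).$$
The explicit time derivative of $\varepsilon w$ cancels $h$. The remaining changes of $\varepsilon w$, through $x$ and through the flows and jumps of $u_s$, are controlled by its Lipschitz bounds. Also,
$$|g(x-\varphi(u_s),u_s)-g(y,u_s)|\le L(d+|x-y|).$$
Therefore
$$\Big|y(t)-y(s)-\int_s^tg(y,u_s)\,dr\Big|\le Cd(t-s)+C\varepsilon(1+d+|y(s)|)\big(t-s+\operatorname{var}(s,t]\big).\tag{8}$$

### C. Estimate on Intervals of Small Variation

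Fix $t>0$ and put $t_0=0$. Let $t_{j+1}$ be the smallest of $t$, $t_j+1$, and the first time $r$ with $\operatorname{var}(t_j,r]\ge\delta_0$. Right continuity gives $t_{j+1}>t_j$. Write
$$\tau_j=t_{j+1}-t_j,\qquad\Delta_j=\operatorname{var}(t_j,t_{j+1}].$$
Every interval except the last has $\tau_j=1$ or $\Delta_j\ge\delta_0$. Since $\mu\ge1$, the number of intervals in $[t_i,t]$ is at most $C_1(\mu(t-t_i)+\alpha+1)$, for a constant $C_1\ge1$.

Compare $y$ with the solution of $\dot z=g(z,u_s)$, $z(t_j)=y(t_j)$. Estimate (2) applies before $t_{j+1}$, and at $t_{j+1}$ by continuity of $z$. By (8) and Gronwall's inequality,
$$|y(t_{j+1})|_*\le a_j|y(t_j)|_*+Cd\tau_j+C\varepsilon(1+d)(\tau_j+\Delta_j),\tag{9}$$
where $a_j:=\exp\big(-c_0\tau_j^{2k+1}+C\varepsilon(\tau_j+\Delta_j)\big)$.

### D. Stability of System (1)

For all $\tau,\theta\ge0$ we have $\tau^{2k+1}\ge\theta^{2k}(\tau-\theta)$. With $\theta=1/(2C_1\mu)$, the count of intervals gives
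$$\sum_{j\ge i}\tau_j^{2k+1}\ge\frac{\theta^{2k}}2\Big(t-t_i-\frac{\alpha+1}\mu\Big).$$
We also have $\sum_{j\ge i}(\tau_j+\Delta_j)\le2\mu(t-t_i)+\alpha$. If $\varepsilon\mu^{2k+1}$ is small enough, then
$$\prod_{j\ge i}a_j\le\rho\,e^{-\lambda(t-t_i)},$$
with $\lambda=c_0\theta^{2k}/4\le1$ and $\rho$ of the stated form.

Since $\tau_j\le1$ and $u_s\in\mathcal U(\mu,\alpha)$,
$$\sum_je^{-\lambda(t-t_{j+1})}\tau_j\le\frac e\lambda,\qquad
\sum_je^{-\lambda(t-t_{j+1})}\Delta_j\le e\int_0^\infty\lambda e^{-\lambda r}(\mu r+\alpha)\,dr=e\Big(\frac\mu\lambda+\alpha\Big).$$
Iterating (9) yields
$$|y(t)|_*\le C\rho\Big(e^{-\lambda t}|x(0)|+d\mu^{2k}+\varepsilon(1+d)\mu^{2k+1}\big(1+\alpha\mu^{-2k-1}\big)\Big).$$
The factor $1+\alpha\mu^{-2k-1}$ is absorbed by enlarging the constant in $\rho$. Moreover, $\varepsilon d\mu^{2k+1}\le d\mu^{2k}$. Now (7) and $|\varphi|\le d$ give (3). ∎

## IV. PROOF OF THEOREM 2

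We verify the assumptions, find a weakly damped periodic motion, and then align its switches with the fast input. Write $A:=A(1)$ and $S:=\operatorname{diag}(-1,\dots,-1,1)$. Then $SA(u)S=A(-u)$ and $Se_n=e_n$.

### A. Verification of the Assumptions

We have $A(u)+A(u)^\top=-2e_1e_1^\top-2(1-u^2)I$. The matrix $A$ is tridiagonal with nonzero superdiagonal, so the rows $e_1^\top A^j$, $0\le j\le k$, are independent. Lemma 1 gives
$$\|e^{A\tau}\|\le1-c\tau^{2k+1},\qquad0\le\tau\le1.$$

Let $u$ have variation less than $1/2$ on $(0,\tau]$. By symmetry, assume $u(0)\ge0$. Then $u>-1/2$, so $\|A(u)-A\|\le3(1-u^2)$. Put $r=\int_0^\tau(1-u^2)\,dt$. The transition matrix of $\dot z=A(u)z$ has norm at most $e^{-r}$. By variation of constants, its norm is also at most $1-c\tau^{2k+1}+3r$. Use the first bound if $r\ge c\tau^{2k+1}/6$ and the second otherwise. This proves Assumption 2.

In particular, every $A(u)$ is Hurwitz. The equilibrium is $\varphi(u)=-\nu A(u)^{-1}e_n$, so $d$ is a fixed positive multiple of $\nu$. Assumption 1 is immediate.

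The map $f$ is polynomial and $\varphi$ is smooth. Let $P(u)$ solve $A(u)^\top P+PA(u)=-I$. Then $z^\top P(u)z$ satisfies the Lyapunov inequalities of [1, Assumption 4].

### B. A Weakly Damped Motion

The matrix $S$ has the simple eigenvalue $1$. For small $\tau>0$, the matrix $Se^{A\tau}$ therefore has a simple eigenvalue $q=1+O(\tau)$. Its unit right and left eigenvectors $v$ and $\ell$ can both be taken equal to $e_n+O(\tau)$. Since $\|e^{A\tau}\|<1$, we have $0<q<1$.

Let $z(s)=e^{As}v$ and $m_j=\max_{[0,\tau]}|z_j|\le1$. For $j\le k$ we have $z_j(\tau)=-qz_j(0)$, so $z_j$ vanishes somewhere in $[0,\tau]$. Thus $m_j\le\tau\max|\dot z_j|$, which gives
$$m_1\le\tau(m_1+m_2),\qquad m_j\le\tau(m_{j-1}+m_{j+1})\quad(2\le j\le k).$$
For $\tau\le1/2$, induction gives $m_j\le2\tau m_{j+1}$, and so $m_1\le(2\tau)^k$. Consequently,
$$1-q\le1-q^2=2\int_0^\tau z_1^2\,ds\le(2\tau)^{2k+1}.\tag{10}$$

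### C. Resonant Switching

Let $\tau$ be the least odd multiple of $\pi\varepsilon$ with $\tau\ge2/\mu$. Then $\tau\le2/\mu+2\pi\varepsilon\le9/\mu$, which is small if $\mu_0$ is large. Set $u_s=(-1)^j$ on $[j\tau,(j+1)\tau)$. This input lies in $\mathcal U(\mu,2)$.

Put $G(s)=\varepsilon(1-\cos(s/\varepsilon))$, so that $0\le G\le G(\tau)=2\varepsilon$. For $0\le s<\tau$, the function $\tilde x(s)=S^jx(j\tau+s)$ solves
$$\tilde x'=(A+G'I)\tilde x+(\nu+G')e_n.$$
This equation is the same for every $j$. Hence $p_j:=\ell^\top S^jx(j\tau)$ satisfies
$$p_{j+1}=e^{2\varepsilon}q\,p_j+\beta,\qquad\beta:=\int_0^\tau F(s)e^{2\varepsilon-G(s)}(\nu+G'(s))\,ds,\tag{11}$$
where $F(s)=\ell^\top Se^{A(\tau-s)}e_n=1+O(\tau)$ and $|F'|\le C$.

The part of $\beta$ containing $\nu$ is at least $\nu\tau/2$. For the other part, set $\Psi(s)=e^{2\varepsilon}-e^{2\varepsilon-G(s)}$. Then $\Psi(0)=0$, $0\le\Psi\le\Psi(\tau)$, and $\Psi(\tau)\ge2\varepsilon$. Integration by parts gives
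$$\int_0^\tau F\Psi'\,ds\ge(1-C\tau)\Psi(\tau)\ge\varepsilon.$$

Starting from $p_0=0$, relations (10) and (11) yield
$$\lim_{j\to\infty}p_j\ge\frac{\beta}{1-q}\ge\frac{\nu\tau/2+\varepsilon}{(2\tau)^{2k+1}}\ge c\big(d\mu^{2k}+\varepsilon\mu^{2k+1}\big).$$
Since $|x(j\tau)|\ge p_j$ and $|\varphi|\le d$, this proves (5) for large $\mu_0$.

By (10), $q\ge\exp(-(2\tau)^{2k+1})$ for small $\tau$. If $\varepsilon\mu^{2k+1}\ge18^{2k+1}$, then $e^{2\varepsilon}q>1$ and $p_j\to\infty$. Together with Theorem 1, this gives the order of $\mu^\star(\varepsilon)$. ∎

## V. PROOF OF THEOREM 3

We first separate the effect of the fast input. We then replace an extremal trajectory by a random switching signal whose switches are all resonant. Finally, we show that the gain at each switch exceeds the approximation error.

### A. Preliminaries

The difference of two solutions of (6) solves
$$\dot\xi=\big(A_{u_s}+\gamma_{u_s}u_f(t/\varepsilon)I\big)\xi.\tag{12}$$
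If (12) has an unbounded solution, so does (6). If (12) is uniformly exponentially stable, all solutions of (6) are bounded.

The transition matrix of (12) is $e^{J(s,t)}\Phi(t,s)$, where $J(s,t)=\int_s^t\gamma_{u_s(r)}u_f(r/\varepsilon)\,dr$. Let $W(s)=\int_0^su_f$, a nonconstant periodic function. Summing over the switching times $t_j\in(s,t]$ gives
$$J(s,t)=\varepsilon\big[\gamma_{u_s(r)}W(r/\varepsilon)\big]_{r=s}^{r=t}+\varepsilon\sum_j\big(\gamma_{u_s(t_j^-)}-\gamma_{u_s(t_j)}\big)W(t_j/\varepsilon).\tag{13}$$

*Part (a).* Take $0<c_0<\min\{1,-\Lambda\}$ and $|z|_*=\sup_{u_s,t\ge0}e^{c_0t}|\Phi(t,0)z|$. Assumption 2 then holds with $k=0$, and Theorem 1 gives $\mu^\star\ge c/\varepsilon$.

For the upper bound, alternate between two modes $i,j$. Use mode $i$ from a minimum of $W(t/\varepsilon)$ to the next maximum, and mode $j$ for the rest of each period. Each period adds $\varepsilon(\gamma_i-\gamma_j)(\max W-\min W)$ to $J$. Over a period, $\Phi$ shrinks lengths by at most the factor $\exp(-\varepsilon T\max_l\|A_l\|)$. For large $\gamma_i-\gamma_j$, solutions grow with two switches per period, so $\mu^\star\le C/\varepsilon$.

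*Lower bound in (c).* The modes are Hurwitz. By (13), on an interval with $K$ switches the transition matrix of (12) has norm at most $C^{K+1}e^{-c(t-s)}$. This gives uniform exponential stability for small $\mu$.

It remains to prove the upper bounds for $\Lambda\ge0$. We make two reductions.

First, put the $A_i$ simultaneously in block triangular form with irreducible diagonal blocks. As is standard, $\Lambda$ is the largest of the exponents of these blocks. The blocks are Hurwitz, and an unbounded solution of (12) for one block lifts to the whole system. We may thus assume that the $A_i$ have no common nontrivial invariant subspace.

Barabanov's theorem [12] then provides a norm $|\cdot|_*$ with the following property. From every $z_0$, there are measurable weights $p_i(t)\ge0$, with $\sum_ip_i(t)=1$, for which
$$\dot z=\sum_ip_i(t)A_iz,\quad z(0)=z_0\qquad\text{satisfies}\qquad|z(t)|_*=e^{\Lambda t}|z_0|_*.\tag{14}$$
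In the rest of this section, $\|\cdot\|$ is induced by this norm, and $a:=\max_i\|A_i\|$.

Second, we may start the construction at any time, because flows are invertible. Shift the time origin and renormalize $W$ so that $\min W<W(0)=0<\max W$.

Call a switch *resonant* if it lowers $\gamma_{u_s}$ at a maximum of $W(t/\varepsilon)$, or raises it at a minimum. Each resonant switch adds at least $\kappa\varepsilon$ to the sum in (13), where
$$\kappa:=\min_{i\ne j}|\gamma_i-\gamma_j|\cdot\min\{\max W,-\min W\}>0.$$

### B. Approximation by Resonant Switching

Let $Q=2\varepsilon T$, and let $\tau\in[2Q,1]$ be a multiple of $Q$. Fix $\Theta_0$ such that $\|e^{A_it}\|\le1/4$ for all $i$ and $t\ge\Theta_0$. Let $\Theta\in[\Theta_0,\Theta_0+1]$ be a multiple of $\tau$.

Take $|z_0|_*=1$ and the weights from (14), and divide $[0,\Theta]$ into steps of length $\tau$. For a step $I$, put
$$a_i=\int_Ip_i\,dt,\qquad\zeta_I=\tau-\max_ia_i.$$
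Call $I$ *mixed* if $\zeta_I\ge NQ$, and let $K_0$ be the number of mixed steps. We build a random signal in three stages.

*Stage 1: random order.* On each step, and for each $i$ with $a_i>0$, draw a time $s_i\in I$ with density $p_i/a_i$. All draws are independent. Run the modes in increasing order of $s_i$, giving mode $i$ the duration $a_i$.

In the Peano–Baker series for (14) on $I$, the coefficient of $A_{i_1}\cdots A_{i_r}$ is
$$\int_{t_1>\dots>t_r}p_{i_1}(t_1)\cdots p_{i_r}(t_r)\,dt\ \ge0.$$
The coefficients of length $r$ sum to $\tau^r/r!$, and that of $A_i^r$ is $a_i^r/r!$. The same statements hold for the new signal.

For $i\ne j$, the new coefficient of $A_iA_j$ is $a_ia_j\mathbf 1_{\{s_i>s_j\}}$. Its expectation is exactly the old coefficient. Thus the two series agree in expectation through order two, and they agree on all powers of the mode with the largest $a_i$. The expected new transition matrix on $I$ differs from the old one by at most
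$$2\sum_{r\ge3}\frac{a^r}{r!}\big(\tau^r-(\tau-\zeta_I)^r\big)\le C\tau^2\zeta_I.$$

The steps are independent, and all partial products have norm at most $e^{a\Theta}$. Since $\sum_I\zeta_I\le K_0\tau+NQ\Theta/\tau$, telescoping bounds the error on $[0,\Theta]$ by
$$C(K_0\tau^3+\varepsilon\tau).\tag{15}$$

*Stage 2: rounding.* Draw one further variable $U$, uniform on $[0,1)$. Replace every switching time $t_j$ by $Q\lfloor t_j/Q+U\rfloor$. This map is nondecreasing, fixes the endpoints of the steps, and displaces each $t_j$ by less than $Q$, with mean zero. Delete empty intervals and merge equal neighboring modes.

In a mixed step, the largest $a_i$ is at least $\tau/N\ge Q$, and some other $a_j$ is at least $\zeta_I/(N-1)\ge Q$. Intervals of length at least $Q$ survive the rounding. Hence every mixed step still has a switch in its interior.

*Stage 3: phase alignment.* The remaining switches in $(0,\Theta)$ lie at distinct multiples of $Q$. For a switch at $t_j$, there are resonant times $t_j+\theta\varepsilon T$ and $t_j-(1-\theta)\varepsilon T$, for some $\theta\in(0,1)$. Move the switch to these times with probabilities $1-\theta$ and $\theta$, respectively. The displacement has mean zero and is less than $Q/2$. So the switches keep their order and stay in $(0,\Theta)$.

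To bound the errors of Stages 2 and 3, fix a sequence of modes and regard $\Phi(\Theta,0)$ as a function of the ordered switching times. These range over a convex set, on which all second partial derivatives have norm at most $4a^2e^{a\Theta}$. There are at most $N\Theta/\tau$ switching times. Conditionally on the earlier stages, the linear Taylor term has mean zero. Each of the two stages therefore changes the expected transition matrix by at most
$$C(NQ\Theta/\tau)^2\le C\varepsilon^2/\tau^2.\tag{16}$$

By (14)–(16) and convexity of the norm, some outcome satisfies
$$|\Phi(\Theta,0)z_0|_*\ge e^{\Lambda\Theta}-\mathcal R,\qquad\mathcal R:=C_2\big(K_0\tau^3+\varepsilon\tau+\varepsilon^2/\tau^2\big).\tag{17}$$
The constant $C_2$ is independent of $z_0,\tau,\varepsilon$. This outcome has $K\ge K_0$ switches in $(0,\Theta)$, all resonant. The boundary terms in (13) vanish, so
$$J(0,\Theta)\ge\kappa\varepsilon K.\tag{18}$$

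### C. Instability of System (6)

Suppose that $\Lambda=0$. Define $\eta$ by $C_2\eta^3=\kappa/8$. For small $\varepsilon$, we can choose $\tau\in[\frac12\eta\varepsilon^{1/3},\eta\varepsilon^{1/3}]$. Since $K_0\le\Theta/\tau$, we have $\mathcal R\le1/2$ for small $\varepsilon$.

The outcome in (17) cannot be a constant signal, by the choice of $\Theta_0$. Hence $K\ge\max\{K_0,1\}$. Both $\varepsilon\tau$ and $\varepsilon^2/\tau^2$ are $O(\varepsilon^{4/3})$, so $\mathcal R\le\kappa\varepsilon K/4$ for small $\varepsilon$. The solution of (12) from $z_0$ thus satisfies
$$|\xi(\Theta)|_*\ge e^{\kappa\varepsilon K}(1-\mathcal R)\ge e^{\kappa\varepsilon K-2\mathcal R}\ge e^{\kappa\varepsilon/2}.$$

If $\Lambda>0$, choose instead $\tau\in[\eta/2,\eta]$ with a small fixed $\eta$. Then $\mathcal R\le C\eta^2+o(1)$. For small $\varepsilon$, (17) and (18) give $|\xi(\Theta)|_*\ge(1+e^{\Lambda\Theta_0})/2>1$.

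In both cases, repeat the construction from the normalized state $\xi(\Theta)/|\xi(\Theta)|_*$. This is possible because $\Theta$ is a multiple of the fast period. Switches between consecutive blocks occur where $W=0$ and contribute nothing to (13). The resulting solution is unbounded.

Stage 1 creates at most $N$ switches per step, counting the one at its left endpoint. The later stages add none and move each by less than $\tau$. An interval of length $t$ therefore contains at most $N(t/\tau+5)$ switches. Hence
$$\mu^\star(\varepsilon)\le N\operatorname{diam}(\Gamma)/\tau,$$
which proves (b) and (c). ∎

## VI. ILLUSTRATION: SWITCHED CIRCUIT

For $\Gamma=\{-1,1\}$, the average of (4) describes a circuit. A voltage source $\nu$ drives an inductor, which feeds a resistively terminated LC ladder through a polarity-reversing bridge. For $k=1$, the equations are
$$\dot x_1=-x_1+u_sx_2,\qquad\dot x_2=-u_sx_1+\nu,$$
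with equilibria $(\pm\nu,\nu)$. In this case the leading constant can also be found.

**Proposition 1.** *For system (4) with $k=1$ and $\Gamma=\{-1,1\}$,*
$$\mu^\star(\varepsilon)=(1+o(1))\,(3\varepsilon)^{-1/3}\qquad\text{as }\varepsilon\to0.$$

*Proof.* In Section IV-B we now have $\dot z_1=1+O(\tau)$ and $z_1(\tau)=-qz_1(0)$. Hence $z_1(s)=s-\tau/2+O(\tau^2)$, and (10) gives $q=1-\tau^3/12+O(\tau^4)$. With $\tau=2/\mu+O(\varepsilon)$, recursion (11) diverges for $\mu=r(3\varepsilon)^{-1/3}$, any fixed $r>1$, and small $\varepsilon$.

Conversely, let $\dot z=Az$ with $|z(0)|=1$. Then $z_1(s)=a+bs+O(s^2)$, where $a=z_1(0)$ and $b=z_2(0)-a$. We have
$$\int_0^\tau(a+bs)^2ds=\tau(a+b\tau/2)^2+b^2\tau^3/12.$$
If $|a|\ge2\tau$, the first term is at least $\tau^3$. Otherwise $|b|\ge1-C\tau$. It follows that
$$\|e^{A(\pm1)\tau}\|\le\exp\big(-(1-C\tau)\tau^3/12\big)$$
for small $\tau$.

Fix a small $\tau_1>0$. Cut an interval of length $t$ at the switches and at the multiples of $\tau_1$. This gives $K\le(\mu/2+1/\tau_1)t+\alpha/2+2$ pieces, whose lengths satisfy $\sum_j\tau_j^3\ge t^3/K^2$. The linear part of the average system therefore decays uniformly at every rate below
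$$\frac{1-C\tau_1}{12(\mu/2+1/\tau_1)^2}.$$
Integration by parts gives $|\int u_s\sin(s/\varepsilon)\,ds|\le\varepsilon(\mu t+\alpha+2)$ on the same interval. Let $\mu=r(3\varepsilon)^{-1/3}$ with $r<1$. Choosing first $\tau_1$ and then $\varepsilon$ small makes the decay rate exceed $\varepsilon\mu$. All solutions of (4) are then bounded. ∎

At $\varepsilon=10^{-6}$, the asymptotic formula gives $\mu^\star\approx69$. This corresponds to one switch in about $4600$ fast periods.

## VII. CONCLUSION

We have shown that the largest admissible variation rate of a slow input can be a fractional power of the fast frequency. For globally Lipschitz systems with a dissipative average of index $k\geq1$, the worst-case rate is of order $\varepsilon^{-1/(2k+1)}$, and both terms of the tracking bound are sharp. For the switched affine systems (6) with distinct gains, no order strictly between $\varepsilon^{-1/3}$ and $\varepsilon^{-1}$ occurs.

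Two questions remain open:

- Theorem 3 uses finitely many affine modes. We do not know whether the gap persists for a continuum of modes or for nonlinear average dynamics.
- Every exponent $1/(2k+1)$ occurs. We have not determined whether other exponents in $(0,1/3)$ occur for system (6).
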